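# On the largest fraction of the semidefinite relaxation gap that can be closed at fixed nullity and condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma=\max\{x^TQx:x\in\{-1,1\}^n\}$, let $\bar\gamma$ be its semidefinite bound, and let $D$ be the optimal diagonal matrix of the relaxation. Suppose that $D-Q$ has nullity $r$ and that the ratio of its largest to its smallest positive eigenvalue is at most $\kappa>1$. The bound of Malik, Jaimoukha, Halikias and Gungah closes the fraction $1/\kappa$ of the gap $\bar\gamma-\gamma$ in the worst case. We identify the threshold for this fraction as $1/\rho(\kappa)$, where $\rho(\kappa)$ is given by a Gaussian variational formula and satisfies $0.42(\kappa-1)\le\rho(\kappa)\le1+0.45(\kappa-1)$. Given a spectral decomposition of $D-Q$ and $0<\epsilon\le1$, the fraction $1/((1+\epsilon)\rho(\kappa))$ is closed by solving a number of semidefinite programs that is at most $(25/\sqrt\epsilon)^r$ times a logarithmic factor. For every rational $\kappa>1$ and every $\epsilon>0$, closing the fraction $(1+\epsilon)/\rho(\kappa)$ is NP-hard. This holds already for $r=2$, the smallest nullity at which a gap can occur.

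**Key words.** Quadratic integer programming – Semidefinite relaxation – Duality gap – Binary least squares – Hardness of approximation

## 1. Notation

A *sign vector* is an element of $\{-1,1\}^n$, and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, and $\|u\|_B^2=u^TBu$ for $B\succeq0$. The null space of a matrix $A$ is $\mathcal N(A)$, and its $i$th row is $A_i$. We take $\operatorname{sign}(0)=1$ and apply $\operatorname{sign}$ to vectors entrywise. The letter $g$ stands for a standard normal variable, $\varphi$ is its density, and $\nu(z)=\Pr(|g|\le z)$. Expectation is written $\mathbb E$. Over a finite set it refers to the uniform distribution.

## 2. Introduction

For a symmetric $Q\in\mathbb R^{n\times n}$ we study the quadratic integer program and its semidefinite relaxation,

$$\text{(QIP)}\quad\gamma:=\max_{x\in\{-1,1\}^n}x^TQx,\qquad\quad\text{(SDR)}\quad\bar\gamma:=\min_{\substack{D\text{ diagonal}\\D-Q\succeq0}}\operatorname{trace}(D).$$

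The minimizer $D$ is unique [13, Theorem 1]. Put $A=D-Q$ and denote its eigenvalues by $0=\lambda_1=\dots=\lambda_r<\lambda_{r+1}\le\dots\le\lambda_n$. The relaxation gap is

$$\Gamma:=\bar\gamma-\gamma=\min_{x\in\{-1,1\}^n}x^TAx.\tag{1}$$

We say that $\hat\gamma$ *closes the fraction $f$* of the gap if $\gamma\le\hat\gamma\le\bar\gamma-f\Gamma$.

Malik, Jaimoukha, Halikias and Gungah [13] showed that $\Gamma=0$ when $r=1$, and that $2^{r-1}$ evaluations decide whether $\Gamma=0$. They also proved

$$\gamma\le\bar\gamma-n(1-\gamma_r)\lambda_{r+1},\tag{2}$$

where $n(1-\gamma_r)$ is the squared distance between $\{-1,1\}^n$ and $\mathcal N(A)$. This distance is found by enumerating the $O(n^{r-1})$ vertices of a zonotope. If $\lambda_n\le\kappa\lambda_{r+1}$, then (1) shows that (2) closes the fraction $1/\kappa$.

Distance bounds of this kind were developed further in [15], and with weighted distances in [16]. Bounds that use $k\ge r$ eigenvectors appear in [5, 12]. We call the bound obtained by lowering every eigenvalue above $\lambda_{k+1}$ to $\lambda_{k+1}$, and then solving (1) exactly, the *spectral bound of order $k$*. For every fixed $k$ its worst-case fraction is still $1/\kappa$ (Section 7).

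Guruswami and Sinop [10, 11] approximate problems of the form (1) through the Lasserre hierarchy, in time $2^{O(k)}\operatorname{poly}(n)$ for fixed $\epsilon$. Their ratio is $(1+\epsilon)/\min\{1,\tilde\lambda_{k+1}\}$, where $\tilde\lambda_{k+1}$ is the corresponding eigenvalue of $A$ scaled to unit diagonal. This can be much smaller than $\kappa$ when the diagonal of $A$ is small, but in terms of $\kappa$ alone it gives $(1+\epsilon)\kappa$.

We improve the fraction $1/\kappa$ for every $\kappa>1$, and show that the new fraction is the best possible unless P = NP. For the constant $\rho(\kappa)\le1+0.45(\kappa-1)$ defined in (3), and $0<\epsilon\le 1$, Theorem 1 constructs from a spectral decomposition of $A$ a bound with

$$\gamma\le\hat\gamma\le\bar\gamma-\frac1{1+\epsilon}\max\Big\{\frac{\Gamma}{\rho(\kappa)},\ n(1-\gamma_r)\lambda_{r+1}\Big\}.$$

The nullity does not enter the exponent of $n$ in its cost. Theorem 2 shows, for rational $\kappa>1$, that closing any fixed fraction larger than $1/\rho(\kappa)$ is NP-hard even when $r=2$.

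Several of our tools are borrowed. Enumeration in a low eigenspace is used in [2], and is combined with semidefinite programming in [1]. Gaussian rounding comes from [7]. The principle that a worst configuration for rounding yields a hardness result is that of [3, 14], and our reduction is built on the framework of [6, 9].

Section 3 defines and estimates $\rho(\kappa)$. Section 4 shows that it bounds the relaxation error of a binary least squares problem. Section 5 derives the new bound, and Section 6 proves its optimality. Section 7 gives an example and concludes.

## 3. Properties of the constant $\rho(\kappa)$

Fix $\kappa>1$ and write $\eta=\kappa-1$ throughout. Define

$$S(t,b)=\big(\sqrt{t^2+b^2}-1\big)^2+\frac{b^2}\eta,\qquad G(t,b)=\mathbb E\big(|t+bg|-1\big)^2+\frac{b^2}\eta .$$

Both functions are even in $t$. A *profile* $P$ is a finite list of nonnegative triples $(p_j,t_j,b_j)$. Set

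$$S_P=\sum_jp_jS(t_j,b_j),\qquad G_P=\inf_{c\ge0}\sum_jp_jG(t_j,cb_j),\qquad\rho(\kappa):=\sup_{P:\,S_P>0}\frac{G_P}{S_P}.\tag{3}$$

If $S_P=0$ then $G_P=0$. Hence $G_P\le\rho(\kappa)S_P$ for every profile.

The first lemma locates $\rho(\kappa)$. In particular, $1<\rho(\kappa)<\kappa$.

**Lemma 1.** *For every $\kappa>1$,*

$$\max\{1+(1-2/\pi)\eta,\ 0.42\,\eta\}\le\rho(\kappa)\le1+0.45\,\eta.$$

*Moreover, $G(t,0.56\,b)\le(1+0.45\,\eta)S(t,b)$ for all $t,b\ge0$.*

*Proof.* Taking the expectation of $(t+ug)\operatorname{sign}(g+z)$ gives, for $t,u\ge0$ and $z\in[0,\infty]$,

$$\mathbb E|t+ug|\ge t\nu(z)+2u\varphi(z),\quad\text{with equality at }z=t/u.\tag{4}$$

*Lower bounds.* The single triple $(1,0,\eta/\kappa)$ has $S_P=1/\kappa$ and

$$G_P=\min_{u\ge0}\big(1-2u\sqrt{2/\pi}+u^2\kappa/\eta\big)=1-\frac{2\eta}{\pi\kappa}.$$

This gives the first lower bound.

The single triple $(1,0.4,\sqrt{0.84})$ has $S_P=0.84/\eta$. By the equality case of (4) and the inequality $u^2-4u\varphi\ge-4\varphi^2$, we have $G_P\ge1.16-\sup_{z\ge0}f(z)$, where $f=0.8\nu+4\varphi^2$. Now $f'(z)=8\varphi(z)(0.2-z\varphi(z))$, and $z\varphi(z)$ is unimodal. So $f$ increases, decreases, and then increases to its limit $0.8$.

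At $z=0.6$ and $z=0.61$, the function $z\varphi(z)$ equals $0.19993\ldots$ and $0.2020\ldots$. The local maximum of $f$ is therefore attained between these points, and is less than $f(0.6)+10^{-5}<0.806$. Thus $G_P/S_P\ge0.354\,\eta/0.84>0.42\,\eta$.

*Upper bound.* It suffices to prove the pointwise inequality. Let $c=0.56$ and $a=0.45$. Write $(t,b)=R(\mu,\sigma)$ with $\mu\in[0,1]$ and $\sigma=\sqrt{1-\mu^2}$, and put $w=\mathbb E|\mu+c\sigma g|\le1$. Then

$$(1+a\eta)S(t,b)-G(t,cb)=\Big[a\eta+\sigma^2\Big(1+a-c^2+\frac{1-c^2}\eta\Big)\Big]R^2-2(a\eta+1-w)R+a\eta.$$

The discriminant of this quadratic in $R$ is nonpositive provided that

$$2(1-w)\le(1+a-c^2)\sigma^2\quad\text{and}\quad(1-w)^2\le a(1-c^2)\sigma^2.$$

Both conditions follow from

$$w\ge w_0(\mu):=1-\min\{0.5682\,\sigma^2,\ 0.5557\,\sigma\}.$$

By (4), $w\ge\ell_z(\mu):=\mu\nu(z)+1.12\,\sigma\varphi(z)$ for every $z$. The function $\ell_z-w_0$ is concave in $\mu$, so it is nonnegative on an interval whenever it is nonnegative at both ends. The following table covers $[0,1]$. Its entries are rounded to four decimals, and those at $\mu=1$ are exact.

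| interval for $\mu$ | $z$ | $\ell_z$ at the ends | $w_0$ at the ends |
|---|---|---|---|
| [0, 0.15] | 0.10 | 0.4446, 0.4515 | 0.4443, 0.4506 |
| [0.15, 0.31] | 0.40 | 0.4544, 0.4885 | 0.4506, 0.4864 |
| [0.31, 0.46] | 0.80 | 0.4871, 0.5532 | 0.4864, 0.5520 |
| [0.46, 0.54] | 1.05 | 0.5535, 0.5981 | 0.5520, 0.5975 |
| [0.54, 0.60] | 1.25 | 0.5981, 0.6369 | 0.5975, 0.6364 |
| [0.60, 0.66] | 1.45 | 0.6367, 0.6803 | 0.6364, 0.6793 |
| [0.66, 0.77] | 1.75 | 0.6797, 0.7700 | 0.6793, 0.7687 |
| [0.77, 1] | $\infty$ | 0.7700, 1 | 0.7687, 1 |

This completes the proof. □

For Section 6 we need nearly extremal profiles of a special form. Call a profile with $m$ triples *regular* if, for every $j$, we have $p_j=1/m$, $t_j<1$, $b_j>0$, and $(t_j,b_j)=R_j(\mu_j,\sigma_j)$ for nonnegative rationals $R_j,\mu_j,\sigma_j$ with $\mu_j^2+\sigma_j^2=1$.

**Lemma 2.** *The supremum in (3) is unchanged when restricted to regular profiles.*

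*Proof.* Since $\rho(\kappa)>1$, we need only consider a profile with $G_P>S_P>0$. Then $\sum p_jb_j^2>0$, because $G(t,0)=S(t,0)$. In the perturbations below, $\sum p_jb_j^2$ stays away from zero and $\sum p_jG(t_j,0)$ stays bounded. As $G(t,cb)\ge c^2b^2/\eta$, the infimum over $c$ can be confined to one compact interval.

We first remove the triples with $t_j>1$. They satisfy

$$G(t_j,cb_j)\le(t_j-1)^2+c^2b_j^2\kappa/\eta,\qquad S(t_j,b_j)\ge(t_j-1)^2+b_j^2/\eta.$$

Replace each of them by $(p_j/h^2,1,hb_j)$ and call the result $P_h$. As $h\to0$, uniformly for bounded $c$,

$$h^{-2}G(1,chb_j)\to c^2b_j^2\kappa/\eta,\qquad h^{-2}S(1,hb_j)\to b_j^2/\eta.$$

With $s=\sum_{t_j>1}p_j(t_j-1)^2$, it follows that $\lim G_{P_h}\ge G_P-s$ and $0<\lim S_{P_h}\le S_P-s$. The limiting ratio is thus at least $G_P/S_P$.

We may now assume that all $t_j\le1$ and, after scaling, that $\sum p_j=1$. The ratio is continuous in the entries, and rational points are dense on the unit circle. A small perturbation therefore gives pairs $(t_j,b_j)$ of the required form and rational weights. Repeating triples makes the weights equal. □

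## 4. The gap between binary least squares and its relaxation

For $B\succ0$ and $t\in\mathbb R^n$, consider

$$\text{(BLS)}\qquad\beta(B,t):=\min_{x\in\{-1,1\}^n}\|x-t\|_B^2$$

and its standard relaxation

$$\underline\beta(B,t):=\min\big\{\|\mu-t\|_B^2+\operatorname{trace}(BC):\ C\succeq0,\ C_{ii}=1-\mu_i^2\text{ for all }i\big\}.\tag{5}$$

In the variables $\mu$ and $C+\mu\mu^T$, this is a semidefinite program of order $n+1$. The next result connects it with (3).

**Lemma 3.** *If $B$ has condition number at most $\kappa$, then*

$$\underline\beta(B,t)\le\beta(B,t)\le\rho(\kappa)\,\underline\beta(B,t).$$

*Proof.* The first inequality follows by taking $C=0$. For the second, scale $B$ so that $I/\kappa\preceq B\preceq I$, and put $M=I-B$. Comparing eigenvalues gives $BM\succeq M^2/\eta$. For all $u,v\in\mathbb R^n$,

$$\|u-Mv\|^2+v^TBMv=\|u\|_B^2+(u-v)^TM(u-v)\ge\|u\|_B^2.\tag{6}$$

Let $(\mu,C)$ be optimal in (5), with $C=ZZ^T$. Define

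$$v_0=\mu-t,\qquad\tau=t+Mv_0,\qquad H=MZ,\qquad b_i=\|H_i\|,$$

$$s_0=v_0^TBMv_0\ge0,\qquad s_1=\operatorname{trace}(Z^TBMZ)-\sum_ib_i^2/\eta\ge0.$$

Apply the identity in (6) with $u=v=v_0$, and then with $u=v$ equal to each column of $Z$. Since $(\mu_i,Z_i)$ is a unit vector, summation gives

$$\underline\beta(B,t)=\sum_i\Big(\|(\mu_i,Z_i)-(\tau_i,H_i)\|^2+\frac{b_i^2}\eta\Big)+s_0+s_1\ge\sum_iS(\tau_i,b_i)+s_0+s_1.\tag{7}$$

For $c\ge0$ and a standard normal vector $\xi$, put $x=\operatorname{sign}(\tau+cH\xi)$. Apply (6) with $u=x-t$ and $v=v_0+cZ\xi$. Here $u-Mv=x-(\tau+cH\xi)$, so

$$\beta(B,t)\le\mathbb E\|x-t\|_B^2\le\sum_iG(\tau_i,cb_i)+s_0+c^2s_1.\tag{8}$$

Let $P$ consist of the triples $(1,|\tau_i|,b_i)$ and one extra triple $(\eta s_1,0,1)$. The extra triple satisfies $\eta s_1S(0,1)=s_1$ and $\eta s_1G(0,c)\ge c^2s_1$. Taking the infimum over $c$ in (8), and using (7), we obtain

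$$\beta(B,t)\le G_P+s_0\le\rho(\kappa)(S_P+s_0)\le\rho(\kappa)\,\underline\beta(B,t).\qquad\square$$

## 5. Closing a fraction of the relaxation gap

We now write (1) as a minimum of BLS problems over a low-dimensional parameter. Assume that $\Gamma>0$, which the test of [13] decides.

Fix $k$ with $r\le k<n$. The basic choice is $k=r$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_n$, and set

$$\lambda=\lambda_{k+1},\qquad F=\big[\sqrt{1-\lambda_1/\lambda}\;v_1\ \cdots\ \sqrt{1-\lambda_k/\lambda}\;v_k\big],\qquad B=A+\lambda FF^T.$$

Then $\lambda I\preceq B\preceq\lambda_nI$, $BF=\lambda F$, and $E:=I_k-F^TF\succeq0$. Expanding both sides shows that, for all $x\in\mathbb R^n$ and $y\in\mathbb R^k$,

$$\|x-Fy\|_B^2+\lambda y^TEy=x^TAx+\lambda\|y-F^Tx\|^2.\tag{9}$$

For a sign vector $x$ put $\delta_x=(n-\|F^Tx\|^2)^{1/2}$, and let $\delta=\min_x\delta_x$. We have

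$$\lambda\delta_x^2=\sum_i\min\{\lambda_i,\lambda\}(v_i^Tx)^2\le x^TAx.\tag{10}$$

Thus $\delta>0$, and $\bar\gamma-\lambda\delta^2$ is the spectral bound of order $k$. For $k=r$ it is the bound (2).

The following lemma discretizes the parameter $y$.

**Lemma 4.** *For $0<\epsilon\le1$ one can construct a set $Y\subset\mathbb R^k$ with*

$$|Y|\le\Big(\frac{25}{\sqrt\epsilon}\Big)^k\log_2\frac{4n}{\sqrt\epsilon\,\delta},\tag{11}$$

*using $O(nk)$ operations per point, such that every sign vector $x$ satisfies $\|y-F^Tx\|^2\le\epsilon\delta_x^2$ for some $y\in Y$.*

*Proof.* Stack $F$ above $E^{1/2}$ to form a matrix $U$ with $U^TU=I_k$. Let $d(y)$ be the distance from $Uy$ to $\{-1,1\}^n\times\{0\}$. The function $d$ is 1-Lipschitz, and

$$d(y)^2=\sum_{i=1}^{n+k}(|U_iy|-\omega_i)^2=\min_{x\in\{-1,1\}^n}\big(\delta_x^2+\|y-F^Tx\|^2\big),$$

where $\omega_i=1$ for $i\le n$ and $\omega_i=0$ otherwise. In particular, $d\ge\delta$ and $d(F^Tx)\le\delta_x$.

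We use the Brascamp–Lieb inequality in Ball's form [4]. If unit vectors $u_i$ and numbers $c_i>0$ satisfy $\sum c_iu_iu_i^T=I_k$, then for integrable $f_i\ge0$,

$$\int_{\mathbb R^k}\prod_if_i(u_i^Ty)^{c_i}\,dy\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.$$

Apply it to the nonzero rows $U_i=\sqrt{c_i}\,u_i^T$, with $f_i(s)=\exp(-(|s|-\omega_i/\sqrt{c_i})^2/T)$ and $T>0$. Zero rows only increase $d$. Since $\int f_i\le2\sqrt{\pi T}$ and $\sum c_i=k$, we get $\int e^{-d^2/T}\le(4\pi T)^{k/2}$. The choice $T=2\Delta^2/k$ yields

$$\operatorname{vol}\{y:d(y)\le\Delta\}\le(8\pi e\Delta^2/k)^{k/2}.\tag{12}$$

Start with the cube $[-\sqrt n,\sqrt n]^k$, which contains every $F^Tx$. Accept a cube with centre $y$ and circumradius $h$ if $d(y)\ge(1+1/\sqrt\epsilon)h$. Otherwise split it into $2^k$ equal cubes and repeat. Let $Y$ be the set of centres of accepted cubes. If $F^Tx$ lies in an accepted cube, then $d(y)\le\delta_x+h$, and so $h\le\sqrt\epsilon\,\delta_x$, as required.

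A cube that is split lies in $\{d\le3h/\sqrt\epsilon\}$ and has volume $(2h/\sqrt k)^k$. By (12), at most $(18\pi e/\epsilon)^{k/2}$ cubes of any one size are split. Together they have at most $(25/\sqrt\epsilon)^k$ children. Splitting requires $h>\sqrt\epsilon\,\delta/2$, and initially $h\le n$. The number of sizes at which splitting occurs is therefore at most the logarithm in (11). □

We can now state the improved bound.

**Theorem 1.** *Let $\Gamma>0$, $r\le k<n$ and $0<\epsilon\le1$, and let $\kappa>1$ satisfy $\lambda_n\le\kappa\lambda_{k+1}$. With $Y$ as in Lemma 4, define*

$$L=\min_{y\in Y}\big(\underline\beta(B,Fy)+\lambda y^TEy\big),\qquad\hat\gamma=\bar\gamma-\frac L{1+\epsilon}.$$

*Then*

$$\gamma\le\hat\gamma\le\bar\gamma-\frac1{1+\epsilon}\max\Big\{\frac{\bar\gamma-\gamma}{\rho(\kappa)},\ \lambda\delta^2\Big\}.$$

*Given a spectral decomposition of $D-Q$, the number of semidefinite programs of order $n+1$ needed to evaluate $\hat\gamma$ is bounded by (11).*

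*Proof.* Let $x$ attain (1), and choose $y\in Y$ for it by Lemma 4. By (9) and (10),

$$L\le\|x-Fy\|_B^2+\lambda y^TEy\le\Gamma+\epsilon\lambda\delta_x^2\le(1+\epsilon)\Gamma.$$

Hence $\hat\gamma\ge\gamma$.

For any $y$, Lemma 3, the inequality $\rho(\kappa)\ge1$ and (9) give

$$\rho(\kappa)\big(\underline\beta(B,Fy)+\lambda y^TEy\big)\ge\beta(B,Fy)+\lambda y^TEy\ge\Gamma.$$

Thus $L\ge\Gamma/\rho(\kappa)$.

Finally, $B\succeq\lambda I$ and $|\mu_i|\le1$ show that the objective of (5) is at least

$$\lambda\sum_i(1-2\mu_it_i+t_i^2)\ge\lambda\sum_i(|t_i|-1)^2.$$

Consequently $L\ge\lambda\min_yd(y)^2=\lambda\delta^2$. □

*Remark 1.* The method also produces a feasible point. At the minimizing $y$, round as in Lemma 3 with $c=0.56$. The pointwise part of Lemma 1, together with (7)–(9), gives

$$\mathbb E(\bar\gamma-x^TQx)\le(1+0.45\,\eta)L\le(1+\epsilon)(1+0.45\,\eta)\Gamma.\qquad\square$$

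*Remark 2.* As in [13], we treat $D$ and the spectral decomposition as exact data. The semidefinite programs need not be solved exactly. Since $L\ge\lambda\delta^2$, lower estimates with error $\epsilon\lambda\delta^2$ lose only a further factor $1-\epsilon$. If $A$ is rational and $k=r$, then $\delta^2$ is a positive rational of polynomial bit length. In that case the logarithm in (11) and the required number of digits are polynomial in the input size and $\log(1/\epsilon)$. □

*Remark 3.* Weighted distances, as in [16], can be incorporated. Let $\Omega$ be diagonal with entries $\omega_i>0$ and $\sum\omega_i^2=n$. Replace $A$ by $\Omega^{-1}A\Omega^{-1}$, the sign vectors by $\prod_i\{\pm\omega_i\}$, and the constraint in (5) by $C_{ii}=\omega_i^2-\mu_i^2$. Lemma 3 then uses the triples $(\omega_i^2,|\tau_i|/\omega_i,b_i/\omega_i)$, and Lemma 4 uses these $\omega_i$ for $i\le n$. Theorem 1 follows with the eigenvalues of the scaled matrix. For $k=r$, the number $\delta$ becomes the weighted distance from $\{-1,1\}^n$ to $\mathcal N(A)$. □

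## 6. Optimality of the fraction $1/\rho(\kappa)$

In this section $\kappa>1$ is a fixed rational number. We first turn a profile into hard BLS problems, and then realize those as relaxation gaps with $r=2$.

A *label cover instance* consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{ev}:[\ell]\to[\ell']$ for each edge $e$ and each endpoint $v$ of $e$. A labelling $l:\mathcal V\to[\ell]$ *satisfies* $e=uv$ if $\pi_{eu}(l(u))=\pi_{ev}(l(v))$. We use the following theorem of [9], as stated in [6, Theorem 2.1].

*For all $\zeta,\zeta'>0$ there are constants $\ell,\ell'$, and a constant $T$ depending only on $\zeta$, for which it is NP-hard to distinguish*

- *YES instances, in which some labelling satisfies every edge, from*
- *NO instances, in which every labelling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with the following properties.*

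1. *For each $v$ and distinct $i,i'\in[\ell]$, at most a fraction $\zeta'$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every fibre of every $\pi_{ev}$ has at most $T$ elements.*
3. *Any set of $s|\mathcal V|$ vertices spans at least $(s^2/2)|\mathcal E|$ edges.*

Let $\mathcal H$ be the space of families $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\mathbb R^\ell$, such that

$$\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)\qquad(e=uv\in\mathcal E,\ j\in[\ell']).\tag{13}$$

The next lemma is the decoding argument of [6, 9], in the form needed here.

**Lemma 5.** *For $0<\theta<1$, the parameters $\zeta,\zeta'$ can be chosen so that the following holds in every NO instance. If $a\in\mathcal H$ and $\mathbb E_v\|a_v\|^2\le1$, then $\|a_v\|_\infty\le\theta$ for all but at most a fraction $\theta$ of the vertices.*

*Proof.* Take $\zeta=2^{-14}\theta^8$, which fixes $T$. Then take $\zeta'$ with $\zeta'(32T^2/\theta^3)^2\le\theta^2/16$.

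Suppose that the conclusion fails. The set $\mathcal V_0$ of vertices with $\|a_v\|_\infty>\theta$ and $\|a_v\|^2\le2/\theta$ then has density at least $\theta/2$. It spans at least a fraction $\theta^2/8$ of the edges. For $v\in\mathcal V_0$ put

$$\Lambda_v=\{i:|a_v(i)|\ge\theta/4\},\qquad\Lambda_v'=\{i:|a_v(i)|\ge\theta/(4T)\}.$$

These sets have at most $32/\theta^3$ and $32T^2/\theta^3$ elements respectively. By property 1 and regularity, at least a fraction $\theta^2/16$ of all edges $e=uv$ lie inside $\mathcal V_0$ and have $\pi_{eu}$ injective on $\Lambda_u'$ and $\pi_{ev}$ injective on $\Lambda_v'$.

For such an edge, choose $i$ with $|a_u(i)|>\theta$, and let $j=\pi_{eu}(i)$. By property 2, the left side of (13) has modulus at least $3\theta/4$. On the right side, indices outside $\Lambda_v'$ contribute at most $\theta/4$, and at most one index lies in $\Lambda_v'$. Hence some $i'\in\Lambda_v$ has $\pi_{ev}(i')=j$.

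Label each $v\in\mathcal V_0$ independently and uniformly from $\Lambda_v$. The expected fraction of satisfied edges is at least $(\theta^2/16)(\theta^3/32)^2=\zeta$, a contradiction. □

**Lemma 6.** *Let $P$ be a regular profile and let $\theta>0$. For suitable $\zeta,\zeta'$, a label cover instance can be transformed in polynomial time into rational data $(B,t)$ of some order $N$, with $I/\kappa\preceq B\preceq I$ and every entry of $t$ among the $t_j$, such that*

$$\beta(B,t)\le NS_P\ \text{ in the YES case},\qquad\beta(B,t)\ge N(G_P-\theta)\ \text{ in the NO case}.$$

*Proof.* Choose an integer $q$ and functions $\chi_j:[q]\to\{-1,1\}$ of mean $\mu_j$, for $j\in[m]$. Then $\psi_j=(\chi_j-\mu_j)/\sigma_j$ has mean zero and variance one.

The coordinates are the triples $(v,j,\xi)\in\mathcal V\times[m]\times[q]^\ell$, so $N=|\mathcal V|mq^\ell$. Define

$$t(v,j,\xi)=t_j,\qquad z_a(v,j,\xi)=b_j\sum_{i=1}^\ell a_v(i)\psi_j(\xi_i)\quad(a\in\mathcal H).$$

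Let $\Pi$ be the orthogonal projector onto the rational subspace $\{z_a:a\in\mathcal H\}$, and put $B=I-(\eta/\kappa)\Pi$. For every $u$,

$$\|u\|_B^2=\min_{a\in\mathcal H}\big(\|u-z_a\|^2+\|z_a\|^2/\eta\big).$$

Set $u=x-t$ and minimize over the sign vector $x$ first. This gives

$$\frac{\beta(B,t)}N=\min_{a\in\mathcal H}\mathbb E_vJ(a_v),\tag{14}$$

where, for $w\in\mathbb R^\ell$ and $\bar b=\mathbb E_jb_j^2$,

$$J(w)=\mathbb E_{j,\xi}\Big(\Big|t_j+b_j\sum_iw_i\psi_j(\xi_i)\Big|-1\Big)^2+\frac{\bar b\,\|w\|^2}\eta.$$

In the YES case, let $a_v$ be the coordinate vector of the label of $v$ in a satisfying labelling. Then $a\in\mathcal H$. Since $t_j+b_j\psi_j=R_j\chi_j$ has constant modulus $R_j$, we have $J(a_v)=S_P$ for all $v$.

For the NO case we use the mean central limit theorem [8]. If the $X_i$ are independent and centred, $\sum\mathbb EX_i^2=s^2>0$, and $f$ is 1-Lipschitz, then

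$$\Big|\mathbb Ef\Big(\sum_iX_i\Big)-\mathbb Ef(sg)\Big|\le s^{-2}\sum_i\mathbb E|X_i|^3.$$

Expand $(|u|-1)^2=u^2-2|u|+1$. Replacing $\sum_iw_i\psi_j(\xi_i)$ by $\|w\|g$ leaves the expectation of the quadratic term unchanged, and the theorem controls the term $|u|$. With $K=2\max_jb_j\mathbb E|\psi_j|^3$, we obtain

$$J(w)\ge\mathbb E_jG(t_j,\|w\|b_j)-K\|w\|_\infty\ge G_P-K\|w\|_\infty.$$

Because $J(0)\le1$, a minimizer in (14) has $\mathbb E_v\|a_v\|^2\le\eta/\bar b$. Apply Lemma 5, with a parameter $\theta_0$, to $a\sqrt{\bar b/\eta}$. Since $J\ge0$,

$$\beta(B,t)/N\ge(1-\theta_0)\Big(G_P-K\theta_0\sqrt{\eta/\bar b}\Big).$$

This is at least $G_P-\theta$ when $\theta_0$ is small enough in terms of $P$, $\kappa$ and $\theta$. □

It remains to make the BLS value appear as the gap of a QIP.

**Theorem 2.** *Let $\kappa>1$ be rational and let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm returns a number $\hat\gamma$ with*

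$$\gamma\le\hat\gamma\le\bar\gamma-\frac{1+\epsilon}{\rho(\kappa)}(\bar\gamma-\gamma)$$

*for every rational $Q$ whose SDR minimizer is $D=0$ and for which $r=2$ and $\lambda_n\le\kappa\lambda_3$.*

*Proof.* By Lemma 2 there is a regular profile with $(1+\epsilon)G_P/\rho(\kappa)>S_P$. Fix $\theta\in(0,1)$ so small that $G_P-\theta>4\theta^2$ and

$$\frac{1+\epsilon}{\rho(\kappa)}\big(\sqrt{G_P-\theta}-2\theta\big)^2>\big(\sqrt{S_P}+\theta\big)^2.\tag{15}$$

Let $(B,t)$ be given by Lemma 6, and put $s=\sqrt{\beta(B,t)/N}$. The all-ones vector shows that $s\le1$.

*Construction.* Choose rational points $(\tau_j,\tau_j')$ of the unit circle close to $(t_j,(1-t_j^2)^{1/2})$. Then choose a rational point $(\alpha,\alpha')$ of the unit circle close to $(1,0)$, with $\alpha'>0$. Since $t_j<1$, this can be done so that

$$|\tau_j/\alpha-t_j|\le\theta,\qquad\tau_j'/\alpha'\ge3+2\sqrt\kappa\qquad(j\in[m]).$$

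Form a matrix $W$ with two columns as follows. Its first $N$ rows correspond to the coordinates of $t$, with row $(\tau_j,\tau_j')$ for the coordinate $(v,j,\xi)$. They are followed by $K'N$ copies of $(\alpha,\alpha')$ and $K'N$ copies of $(\alpha,-\alpha')$, for a constant integer $K'$ chosen below. Put

$$\hat B=\begin{bmatrix}B&0\\0&I\end{bmatrix},\qquad A=\hat B-\hat BW(W^T\hat BW)^{-1}W^T\hat B,\qquad Q=-A.$$

Then $x^TAx=\min_{y\in\mathbb R^2}\|x-Wy\|_{\hat B}^2$. This lies between $1/\kappa$ times and one times the squared distance from $x$ to the range of $W$. Hence $A$ has nullity two, and its positive eigenvalues lie in $[1/\kappa,1]$.

The matrix $D=0$ is feasible for (SDR). The rows of $W$ are unit vectors, so every feasible $D$ satisfies

$$\operatorname{trace}(D)=\operatorname{trace}(W^TDW)\ge\operatorname{trace}(W^TQW)=0.$$

Thus $D=0$ is the minimizer, $Q$ belongs to the stated class, and $\Gamma=\min_{x,y}\|x-Wy\|_{\hat B}^2$ over sign vectors $x$ and $y\in\mathbb R^2$.

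*Value of the gap.* We claim that

$$s-2\theta\le\sqrt{\Gamma/N}\le s+\theta.\tag{16}$$

For $y=(1/\alpha,0)$, the added entries of $Wy$ equal one, and each of the first $N$ entries is within $\theta$ of the corresponding entry of $t$. This proves the upper bound, and also that $\Gamma\le4N$.

Now let $(x,y)$ attain $\Gamma$. The added rows give $K'(|\alpha y_1\pm\alpha'y_2|-1)^2\le4$ for both signs. If $K'$ is large enough in terms of $\alpha,\alpha',\theta$, then $y$ is within distance $\theta$ of one of the four points $\pm(1/\alpha,0)$ and $\pm(0,1/\alpha')$.

Suppose that $y$ is near $\pm(0,1/\alpha')$. Then each of the first $N$ entries of $x-Wy$ has modulus greater than $2\sqrt\kappa$. Since $B\succeq I/\kappa$, this gives $\Gamma>4N$, which is impossible.

After changing the sign of $(x,y)$ if necessary, $y$ is therefore within $\theta$ of $(1/\alpha,0)$. The first $N$ entries of $Wy$ are then within $2\theta$ of those of $t$. The triangle inequality for $\|\cdot\|_B$ gives the lower bound in (16).

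*Conclusion.* Suppose that the algorithm exists. By Lemma 6 and (16), the number $(\bar\gamma-\hat\gamma)/N$ is at most the right side of (15) in the YES case, and at least its left side in the NO case. The algorithm would therefore decide label cover. □

*Remark 4.* Since $r=2$ in Theorem 2, it applies to every method that runs in polynomial time for each fixed nullity, however its cost depends on $r$. The value two cannot be lowered, because $r=1$ forces $\Gamma=0$ [13, Corollary 3]. □

## 7. Example and Conclusions

The following example shows that the spectral bounds can close only the fraction $1/\kappa$ on an instance where Theorem 1 closes almost the whole gap.

Let $n=3m$ with $m\ge2$, let $0<h\le3/(4\kappa)$, and put $u=(1,h-2,1)^T$. Divide the coordinates into three blocks of size $m$, and let $\bar x\in\mathbb R^3$ be the vector of block means of $x$. Define $Q=-A$ by

$$x^TAx=m\frac{(u^T\bar x)^2}{\|u\|^2}+\frac{\|x\|^2-m\|\bar x\|^2}\kappa.$$

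The eigenvalues of $A$ are $0$ (twice), $1/\kappa$ ($n-3$ times) and $1$. Let $2\cos\vartheta=2-h$. The matrix with rows $(\cos\vartheta,-\sin\vartheta)$, $(1,0)$ and $(\cos\vartheta,\sin\vartheta)$ on the three blocks has unit rows, and its columns lie in $\mathcal N(A)$. As in Theorem 2, $D=0$ is the SDR minimizer.

For $w\in[-1,1]^3$ define

$$f(w)=\frac{(u^Tw)^2}{\|u\|^2}+\frac{3-\|w\|^2}\kappa,\qquad d=\sum_j(1-|w_j|)\le3-\|w\|^2.$$

Comparison with $\operatorname{sign}(w)$ gives $|u^Tw|\ge h-2d$, and so $(u^Tw)^2\ge h^2-4hd$. Since $\|u\|^2\ge3$ and $4h/3\le1/\kappa$, we obtain $f(w)\ge h^2/\|u\|^2$, with equality at $w=(1,1,1)^T$. A sign vector has $x^TAx=mf(\bar x)$. Hence $\Gamma=mh^2/\|u\|^2$.

For every $k$ with $2\le k\le n-2$ we have $\lambda=1/\kappa$, and the all-ones vector gives $\delta^2\le\Gamma$. So (2) and all these spectral bounds reduce $\bar\gamma$ by at most $\Gamma/\kappa$. On the other hand, for any $y$ and any $(\mu,C)$ feasible in (5), identity (9) gives

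$$\|\mu-Fy\|_B^2+\operatorname{trace}(BC)+\lambda y^TEy\ge\mu^TA\mu+\lambda(n-\|\mu\|^2)=mf(\bar\mu)\ge\Gamma.$$

Thus $L\ge\Gamma$, and $\hat\gamma$ closes the fraction $1/(1+\epsilon)$.

Theorems 1 and 2 identify $1/\rho(\kappa)$, for rational $\kappa>1$ and assuming P ≠ NP, as the threshold for the fraction of the gap that can be closed efficiently at any fixed bound $r\ge2$ on the nullity. Lemma 1 gives the following values.

| $\kappa$ | worst-case fraction of (2) | threshold $1/\rho(\kappa)$ |
|---|---|---|
| 2 | 0.5 | between 0.689 and 0.734 |
| 10 | 0.1 | between 0.198 and 0.235 |
| 100 | 0.01 | between 0.0219 and 0.0241 |

The threshold is specified exactly by (3), but we have not found a closed form for it. We also do not know whether a larger fraction can be closed when $Q$ is restricted to Laplacians of unweighted graphs.
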